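# The Exact Number of Rankings Required to Identify User Classes in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $N$ users ranks $m$ random items out of $I$. The users fall into $C$ classes, and the members of a class agree on every item. When do the rankings determine the classes? Marbach gave a necessary condition by studying classes that disagree on every item, and left open whether it suffices when classes overlap. We solve the problem for arbitrary ranking vectors, in his adversary model with $C$ known. For a fixed number of classes of comparable size, any $I\to\infty$ and any $m\ge2$, the classes are determined with probability $e^{-\Lambda}+o(1)$, where $\Lambda$ is explicit. A polynomial-time algorithm attains this probability, even inside the critical window. The earlier bound turns out to be tight without overlap. If two classes agree on a constant fraction of the items it is not tight, and it can be too small by an unbounded factor.**

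## I. INTRODUCTION

A recommender system sees a few rankings from each user and has to infer the others. If the users form classes with identical tastes, then the central task is to find the classes, because each ranking can then be passed on to a whole class.

Marbach [1] asked how many rankings per user this takes. He assumed *complete separation*, meaning that different classes disagree on every item, and joined two members of a class if they rank a common item. His main theorem says that for a class of $n$ users this graph is connected with high probability if $nm^2/I=\omega(\log n)$, and that $nm^2/I=\log n+O(1)$ is not enough. The limiting probability of connectivity has since been found [2]–[4].

Connectivity yields only a lower bound for the recommendation problem. When classes overlap, two users who agree on an item need not be classmates, and the graph cannot be read off from the data. The conclusion of [1] leaves open whether an algorithm can nevertheless match the bound.

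In this paper we replace the necessary condition by an asymptotically exact probability of identification, with no assumption on the overlap. We also give an efficient algorithm that attains it.

## II. PROBLEM FORMULATION

Fix $C\ge2$ and $\alpha>0$. A set $V$ of $N$ users is partitioned into classes $V_1,\dots,V_C$ of sizes $N_a\ge\alpha N$. The classes have distinct ranking vectors $r_a\in[0,1]^I$. Each user $u$ independently chooses a uniformly random set $S_u$ of $m$ items and reveals the rankings of its class on $S_u$. All parameters other than $C$ and $\alpha$ may depend on $N$, subject only to
$$I\to\infty,\qquad 2\le m\le I.$$

An algorithm knows $C$ and the revealed rankings. As in [1], an adversary fills in the missing rankings after the algorithm has answered. Here the adversary may use any partition into at most $C$ classes, with any ranking vectors, that reproduces the data. The limit on the number of classes is needed once overlap is allowed, since otherwise any user could be split off.

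The classes are *identifiable* if the true partition is the only one available to the adversary. Let $P_N$ be the probability of this event. It is the best success probability of any algorithm.

We write $\rho=m/I$ and $q_l=1-(1-\rho)^l$, and for $a\ne b$,
$$D_{ab}=\{i:r_a(i)\ne r_b(i)\},\qquad \delta_{ab}=|D_{ab}|/I,\qquad \theta_{ab}=\delta_{ab}\,q_{N_b}.$$
The letter $S$ denotes a uniformly random $m$-set of items. It lies in a given set of $x$ items with probability $h(x)=\binom xm/\binom Im\le(x/I)^m$. "Whp" means with probability tending to 1, and $N$ is always taken sufficiently large.

## III. RANDOM GRAPH MODEL

The *conflict graph* $H$ joins two users if they gave different rankings to some item. It can be computed from the data. No edge lies inside a class, and
$$u\in V_a\text{ and }v\in V_b\text{ are adjacent}\iff S_u\cap S_v\cap D_{ab}\ne\emptyset.\tag{1}$$

**Lemma 1:** The partitions available to the adversary are the proper colourings of $H$ with at most $C$ colours.

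*Proof:* The rankings of a group of users extend to a single vector exactly when no two of them differ on an item. ■

Call a user *ambiguous* if it has no neighbour in some class other than its own. Such a user can be moved to that class.

**Corollary 1:** If the classes are identifiable, then no user is ambiguous.

Let $p_{ab}$ be the probability that a given user of $V_a$ has no neighbour in $V_b$. Conditioning on a user's own items shows that the expected number of ambiguous users is
$$\Lambda=\sum_aN_a\,\mathbb E\Big[1-\prod_{b\ne a}\big(1-h(I-|S\cap D_{ab}|)^{N_b}\big)\Big].$$
It satisfies
$$\alpha N\max_{a\ne b}p_{ab}\le\Lambda\le\sum_{a\ne b}N_ap_{ab}.\tag{2}$$

## IV. MAIN RESULTS

Put $\gamma=1/(C-1)$ and $\zeta=2^{-N^2}$. A *vector colouring* assigns a unit vector $x_u$ to each user so that $\langle x_u,x_v\rangle\le-\gamma+\zeta$ on every edge. Apart from the slack $\zeta$, this is the relaxation of Karger, Motwani and Sudan [9]. Every proper colouring with at most $C$ colours gives a vector colouring, by sending the colours to the vertices of a regular simplex.

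*Algorithm:* Compute the Gram matrix of any vector colouring of $H$. Declare $u$ and $v$ to be classmates if and only if $\langle x_u,x_v\rangle>0$.

The feasible Gram matrices form a bounded convex set with a polynomial-time separation oracle. If $G$ is the Gram matrix of the true colouring, then this set contains the ball of radius $\zeta/4$, in the off-diagonal coordinates, around $(1-\zeta/2)G+(\zeta/2)\mathrm{Id}$. The ellipsoid method [14] therefore finds a feasible matrix in polynomial time.

**Theorem 1:** For all ranking vectors and all $I$ and $m$ as in Section II, the following hold.

(a) $P_N=e^{-\Lambda}+o(1)$.

(b) Whp, either some user is ambiguous, or the classes are identifiable and the algorithm returns them.

(c) If $\Lambda=O(1)$, then whp the output of the algorithm, and every partition available to the adversary, agree with the true partition on all users that are not ambiguous.

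Under mild conditions the answer takes a simpler form.

**Corollary 2:** Suppose that $m\le I/\log^2N$, and that each $\delta_{ab}$ equals 1 or is bounded away from 1. Put
$$\tilde\Lambda=\sum_{a\ne b}N_a(1-\theta_{ab})^m.$$
Then $P_N\to1$ if and only if $\tilde\Lambda\to0$, and $P_N\to0$ if and only if $\tilde\Lambda\to\infty$. If $C=2$, or under complete separation, then $P_N=e^{-\tilde\Lambda}+o(1)$.

To compare with [1], let every class have $n$ users. Under complete separation, $nm^2/I=\log n+t+o(1)$ gives
$$P_N\to\exp\big(-C(C-1)e^{-t}\big),$$
so the bound of [1] is attained. Now let $\min\delta_{ab}\to\delta\in(0,1)$ and $I\ge\log^4n$. Corollary 2 gives the following thresholds for $m$, up to a factor $1+o(1)$.

| Case | Bound of [1] | Threshold |
|---|---|---|
| Many users, $n/(I\log I)\to\infty$ | $2$ | $\log n/\log\frac1{1-\delta}$ |
| Balanced, $n/I\to c>0$ | $\sqrt{(\log n)/c}$ | $\log n/\log\frac1{1-\delta}$ |
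| Many items, $I/(n\log n)\to\infty$ | $\sqrt{(I\log n)/n}$ | $\sqrt{(I\log n)/(\delta n)}$ |

Neither assumption on $I$ and $m$ can be dropped from Theorem 1. For $m=1$, $I=\lfloor\sqrt N\rfloor$ and complete separation, the classes can be permuted separately on each item. For $I=3$, $m=2$ and the four binary vectors of even weight, the four vectors of odd weight explain the same data. In both examples $\Lambda\to0$ and $P_N\to0$.

The proof has two parts. Section VII shows that a vector colouring is forced outside a small set of a special kind, which we call closed. We then show that small closed sets contain only ambiguous users. For this we distinguish the *dense case* $N\rho>\log^2N$ from the *sparse case* $N\rho\le\log^2N$.

## V. RELATED WORK

The graph of [1] is the uniform random intersection graph. Blackburn and Gerke [2] and Yağan and Makowski [3] proved zero–one laws for its connectivity. Rybarczyk [4] obtained the limit $e^{-e^{-t}}$ at $nm^2/I=\log n+t$. These results sharpen the theorem of [1], but they do not address overlap.

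Xu et al. [5] cluster users by searching, in exponential time, for a partition without disagreements. This is the idea behind our conflict graph. For noiseless random binary block ratings with $I=N$ and a growing number of classes, they show that the search succeeds when $nm^2/I$ exceeds a constant times $\log N$. Their converse for this method differs by a logarithmic factor.

Ahn et al. [6] find the sharp threshold for recovering a whole binary rating matrix with two classes, a task for which every item must be observed. Ndaoud et al. [7] and Braun and Tyagi [8] obtain the order of the exact recovery threshold in bipartite block models with many more columns than rows. The papers [5]–[8] estimate a truth that is fixed in advance, and they allow noise, so their results are not special cases of ours. We know of no earlier limit law for identification that covers overlapping ranking vectors.

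Our proof borrows from work on planted colourings with independent edges. Building a core and extending the colouring from it goes back to Alon and Kahale [10]. Feige and Kilian [11] use semidefinite programming at logarithmic degrees. We take the use of Grothendieck's factorization to find a core from Le, Levina and Vershynin [12].

## VI. PROBABILITY THAT NO CONFLICT EXISTS

Sections VI–IX use only the description (1), so they apply to arbitrary nonempty sets $D_{ab}=D_{ba}$. When the pair is clear we write $D$ and $\delta$.

The indicators of the events $i\in S_u$ are negatively associated [13]. In particular, if each $f_i\ge0$ is a nonincreasing function of the set of users who rank item $i$, then
$$\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i.\tag{3}$$

**Lemma 2:** Let $k\le l$. The probability that there is no edge between $k$ users of class $a$ and $l$ users of class $b$ is at most
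$$(1-q_kq_l)^{|D|}\le e^{-km\delta q_l/3}.$$

*Proof:* The first bound is (3). If $k\rho\le2$, then $q_k\ge k\rho/3$. If $k\rho>2$, then $1-q_kq_l\le2e^{-k\rho}\le e^{-k\rho/2}$. In both cases the second bound follows from $|D|\rho=m\delta$. ■

**Lemma 3:** Suppose that $p_{ab}\to0$. Then $N|D|\rho^2\to\infty$. If $m$ is constant, then $\delta\to1$ and $N/I\to\infty$. If $m\to\infty$, then $|D|\rho/(1-\rho)\to\infty$.

*Proof:* An edge has probability at most $|D|\rho^2$. Conditioning on $S_u$ and using Jensen's inequality gives $p_{ab}\ge(1-|D|\rho^2)_+^{N}$, which proves the first claim. In particular $Nm^2/I\to\infty$.

We also have $\mathbb P(S\cap D=\emptyset)\le p_{ab}$. For constant $m$ the left side is $(1-\delta)^m+o(1)$, so $\delta\to1$.

Finally, let $m\to\infty$ and suppose that $|D|\rho/(1-\rho)$ is bounded along a subsequence. Then $\rho$ is bounded away from 1 and $\delta=|D|\rho/m\to0$. Hence
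$$\mathbb P(S\cap D=\emptyset)=\prod_{0\le j<|D|}\Big(1-\frac m{I-j}\Big)\ge\Big(1-\frac\rho{1-\delta}\Big)^{|D|}$$
is bounded away from 0, a contradiction. ■

Next let $X=\sum_{i=1}^I\chi_i$, where $\chi_i\in\{0,1\}$ is a nonincreasing function of the set of users who rank $i$. Define $\theta$ by $\mathbb EX=(1-\theta)I$, and put $Z=(X/I)^m\ge h(X)$. We write $\|Z\|_k=(\mathbb EZ^k)^{1/k}$. The inequality $z\le e^{z-1}$ gives, for every $y>0$,
$$\mathbb EZ^k\le y^{mk}e^{-mk}\,\mathbb Ee^{tX},\qquad t=k\rho/y.\tag{4}$$
For $\rho,\theta<1$, the bound $h(x)\ge(1-\frac{I-x}{I-m})_+^m$ and Jensen's inequality give
$$\mathbb Eh(X)\ge\Big(1-\frac\theta{1-\rho}\Big)_+^m\ge(1-\theta)^m\Big(1-\frac{m\theta\rho}{(1-\rho)(1-\theta)}\Big).\tag{5}$$

**Lemma 4:** In the sparse case, uniformly in $X$ and in $1\le k\le N/\log^9N$,
$$\|Z\|_k\le(1+o(1))\max\Big\{(1-\theta)^m,\ \frac{k^2\log^8N}{N^2}\Big\},$$
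$$\mathbb Eh(X)\ge(1-o(1))(1-\theta)^m-N^{-4/3}.$$

*Proof:* In (4) take $y=\max\{1-\theta,\ k\log^4N/N\}$, so that $t\le1/\log^2N$. By concavity, $\sum_i\operatorname{Var}\chi_i\le I\theta(1-\theta)$. Using (3), and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb Ee^{tX}\le\exp\big(t(1-\theta)I+t^2\theta(1-\theta)I\big)\le\exp(mk+t\theta mk).$$
Thus $\|Z\|_k\le y^m\exp(m\theta/\log^2N)$. If $m\theta\le4\log N$, the first claim follows because $m\ge2$. Otherwise $y\le e^{-\theta}$ gives $\|Z\|_k\le e^{-m\theta/2}\le N^{-2}$.

For the second claim we may assume $(1-\theta)^m>N^{-4/3}$. Then $m\theta\le2\log N$ and $1-\theta\ge N^{-2/3}$, so the last factor in (5) is $1-o(1)$. ■

## VII. RIGID SETS IN THE CONFLICT GRAPH

For $U\subseteq V$ write $U_a=U\cap V_a$. We call $U$ *rigid* if

- there is an edge between $U_a$ and $U_b$ for all $a\ne b$, and
- every vector colouring satisfies $|x_u-x_v|\le3CN\sqrt\zeta$ whenever $u$ and $v$ lie in the same $U_a$.

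We call $W\subseteq V$ *closed* if each $u\in W$ has a *target* class $b(u)$, other than its own, such that $u$ has no neighbour in $V_{b(u)}\setminus W$.

**Lemma 5:** If $U$ is rigid, then there is a closed set $W\subseteq V\setminus U$ with the following property. In every vector colouring, two users outside $W$ have positive inner product if and only if they are classmates.

*Proof:* Starting from $U$, repeatedly add a user that has a neighbour in the current set in each other class. The set $W$ of users that are never added is closed.

Fix a vector colouring, and let $y_a$ be the vector of some user in $U_a$. Put $\sigma=3CN\sqrt\zeta$ and $\kappa=2C\sqrt\sigma\ge3\sigma$. For $u\in U_a$ and $b\ne a$, rigidity gives $\langle x_u,y_b\rangle\le-\gamma+3\sigma$. Expanding $|\sum_ay_a|^2$ then gives $|\sum_ay_a|\le\kappa$.

For $u\in V_a$ put
$$g_u=\max\Big\{\kappa,\ \max_{b\ne a}\langle x_u,y_b\rangle+\gamma\Big\},$$
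so that $g_u=\kappa$ on $U$. Since $\sum_b\langle x_u,y_b\rangle\ge-\kappa$, we have
$$|x_u-y_a|^2\le2Cg_u,\qquad\langle x_u,y_b\rangle\ge-\gamma-Cg_u\quad(b\ne a).$$
For an edge between $u\in V_a$ and $v\in V_b$ it follows that
$$\begin{aligned}\langle x_u,y_b\rangle&=\langle x_u,x_v\rangle-\langle y_a,x_v\rangle+\langle y_a,y_b\rangle-\langle x_u-y_a,x_v-y_b\rangle\\&\le-\gamma+(C+2)g_v+2C\sqrt{g_ug_v}\\&\le-\gamma+3C^2g_v+g_u/2.\end{aligned}$$
Adding a user therefore multiplies the largest value of $g$ on the current set by at most $6C^2$. Outside $W$ we obtain $g_u\le(6C^2)^N\kappa=o(1)$. Hence $|x_u-y_a|=o(1)$ for $u\in V_a\setminus W$, and the claim follows. ■

The next lemma is deterministic. Suppose that each pair of classes carries weights $w_{uv}=w_{vu}\ge0$ that vanish off the edges. Define
$$\Delta_{ab}=\max_{|f_u|,|g_v|\le1}\frac1{N_aN_b}\sum_{u\in V_a,\,v\in V_b}(w_{uv}-1)f_ug_v.$$
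The weights appear only in the analysis and are normalized separately for each pair. This is why the $\delta_{ab}$ may have different orders of magnitude.

**Lemma 6:** Fix $\xi>0$ with $\beta:=5C^2\xi\le1/(14C)$. If all $\Delta_{ab}\le\xi^2$, then there is a rigid set that omits at most $\beta N$ users.

*Proof:* Let $\mu$ give mass $1/N_a$ to each user of $V_a$. For $A\subseteq V_a$ and $B\subseteq V_b$ put $e(A,B)=\sum_{A\times B}w_{uv}/(N_aN_b)$. Then $|e(A,B)-\mu(A)\mu(B)|\le\xi^2$.

*Step 1: the core.* We use Grothendieck's theorem in the form of [12, Theorem 2.1]. Every real $k\times l$ matrix $R$ has a submatrix with at least $(1-\xi)k$ rows and $(1-\xi)l$ columns whose operator norm is at most $2\|R\|_{\infty\to1}/(\xi\sqrt{kl})$.

Apply this to $(w_{uv}-1)$ for each pair of classes, and delete the users left out. For $f$ and $g$ supported on the remaining users,
$$\Big|\sum_{u,v}\frac{(w_{uv}-1)f_ug_v}{N_aN_b}\Big|\le2\xi\Big(\sum_u\frac{f_u^2}{N_a}\Big)^{1/2}\Big(\sum_v\frac{g_v^2}{N_b}\Big)^{1/2}.\tag{6}$$
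Also delete each $u\in V_a$ with $N_b^{-1}\sum_{v\in V_b}w_{uv}>1+\xi$ for some $b$. These users have mass at most $\xi$ for each ordered pair. The mass deleted so far is at most $2C^2\xi$.

Now repeatedly delete a user $u$ for which, for some other class $b$, the sum of $w_{uv}/N_b$ over the remaining $v\in V_b$ is below $1-\beta$. Suppose that this process deletes mass at least $\xi$, and stop when it first does. The total deleted mass is then at most $3C^2\xi$. Some set $A\subseteq V_a$ with $\mu(A)\ge\xi/C^2$ was deleted on account of a single class $b$. If $B$ is what remains of $V_b$, then
$$(1-\beta)\mu(A)\ge e(A,B)\ge(1-3C^2\xi)\mu(A)-\xi^2.$$
This gives $\beta\le4C^2\xi$, which is false.

The process therefore ends with a set $U$ such that $\mu(V\setminus U)\le\beta$ and
$$1-\beta\le N_b^{-1}\sum_{v\in U_b}w_{uv}\le1+\beta\qquad(u\in U_a,\ b\ne a).$$

*Step 2: exactly uniform marginals.* On $U_a\times U_b$ put $Q^0_{uv}=(1-3\beta)w_{uv}/(N_aN_b)$. The sum of row $u$ falls short of $1/|U_a|$ by an amount $d(u)\in[2\beta/N_a,\,6\beta/N_a]$, and likewise for columns. The row and column deficits have the same total $d_0$.

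We claim that some $Q^1\ge0$, supported on the edges, has these deficits as its marginals. If not, the max-flow min-cut theorem gives nonempty sets $A\subseteq U_a$ and $B\subseteq U_b$ with no edge between them and $d(A)+d(B)>d_0$. Then $\mu(A)\mu(B)\le\xi^2$, and by symmetry we may assume $\mu(A)\le\xi$. The set $B'=U_b\setminus B$ has $d(B')<d(A)$, so $\mu(B')\le3\mu(A)$. By (6),
$$(1-\beta)\mu(A)\le e(A,B')\le3\mu(A)^2+2\sqrt3\,\xi\mu(A)\le7\xi\mu(A),$$
a contradiction. Thus $Q=Q^0+Q^1$ is a probability distribution on the edges between $U_a$ and $U_b$ with uniform marginals. In particular, such edges exist.

*Step 3: rigidity.* Fix a vector colouring. Let $\bar x_a$ be the mean vector on $U_a$, and put $f_u=x_u-\bar x_a$ for $u\in U_a$. The mean of $|f_u|^2$ on $U_a$ is $s_a^2:=1-|\bar x_a|^2$.

The $f_u$ sum to zero on each $U_a$. Applying (6) coordinatewise gives $|\sum Q^0_{uv}\langle f_u,f_v\rangle|\le2\xi s_as_b$. The Cauchy–Schwarz inequality gives $|\sum Q^1_{uv}\langle f_u,f_v\rangle|\le6\beta s_as_b$. Averaging the edge constraints under $Q$ therefore yields
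$$\langle\bar x_a,\bar x_b\rangle\le-\gamma+\zeta+7\beta s_as_b.$$
Consequently
$$0\le\Big|\sum_a\bar x_a\Big|^2\le C^2\zeta-(1-7\beta C)\sum_as_a^2.$$
Hence $s_a^2\le2C^2\zeta$, and $|f_u|\le C\sqrt{2N\zeta}$ for every $u\in U$. ■

**Lemma 7:** Suppose that all $p_{ab}\to0$, and fix $\varepsilon>0$. Then whp there is a rigid set that omits at most $\varepsilon N$ users.

*Proof:* By passing to subsequences we may assume that $m\to\infty$ or that $m$ is constant.

*Case $m\to\infty$.* For each pair of classes take $w_{uv}=w(S_u,S_v)$, where $w(S,S')=|S\cap S'\cap D|/(|D|\rho^2)$. By Lemma 3,
$$\tau:=\frac{1-\rho}{|D|\rho}+\frac1{N|D|\rho^2}\to0.$$
By Lemma 6 and Markov's inequality, it suffices to prove $\mathbb E\Delta_{ab}=O(\sqrt\tau)$.

For $y\in\{\pm1\}^{V_b}$ put $F_y(S)=N_b^{-1}\sum_vy_v(w(S,S_v)-1)$. Then
$$\Delta_{ab}=\max_yN_a^{-1}\sum_{u\in V_a}|F_y(S_u)|.$$
Condition on the sets of class $b$, and let $\sigma_u$ be independent random signs. The symmetrization and contraction inequalities [15, Lemma 6.3 and Theorem 4.12], applied to the 1-Lipschitz map $|\cdot|$, give
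$$\mathbb E\Delta_{ab}\le\mathbb E\max_y\mathbb E_S|F_y(S)|+4\,\mathbb E\max_y\Big|N_a^{-1}\sum_u\sigma_uF_y(S_u)\Big|.$$
The last maximum equals $N_b^{-1}\sum_v|N_a^{-1}\sum_u\sigma_u(w_{uv}-1)|$. We have $\mathbb Ew_{uv}=1$, and $\operatorname{Var}w_{uv}\le1/(|D|\rho^2)$ by negative correlation. So the second term is $O(\sqrt\tau)$.

For the first term we use the following bound for sampling without replacement, valid for real $c_i$:
$$\operatorname{Var}\sum_{i\in S}c_i\le2\rho(1-\rho)\sum_ic_i^2.$$
Let $n_i$ be the number of users of $V_b$ who rank $i$. For every $y$,
$$|\mathbb E_SF_y|\le\frac1{N_b}\sum_v\Big|\frac{|S_v\cap D|}{|D|\rho}-1\Big|,\qquad\operatorname{Var}_SF_y\le\frac{2\rho(1-\rho)\sum_{i\in D}n_i^2}{(N_b|D|\rho^2)^2}.$$
The first right side has expectation at most $\sqrt{2\tau}$. The second has expectation $O(\tau)$, because $\mathbb En_i^2\le N_b^2\rho^2+N_b\rho$. This completes the case.

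*Case $m$ constant.* Fix $\eta=\min\{1/5,\ \varepsilon/(3C)\}$. Call an item *good* if it lies in every $D_{ab}$ and is ranked by every class. By Lemma 3 and Markov's inequality, whp at most $\eta I$ items are not good. Since $N/I\to\infty$, the following also hold whp.

- For any two disjoint sets of at least $\eta I$ items each, every class has a user who ranks an item of both. The failure probability is at most $C3^I(1-\eta^2)^{\alpha N}$.
- For any set of at least $(1-2\eta)I$ items, at most $3\eta N$ users rank none of them. By Hoeffding's inequality, the failure probability is at most $2^Ie^{-2\eta^2N}$.

As in the item graph of [1], join two good items if a user of $V_a$ ranks both. Some component has at least $\eta I$ items. Otherwise a union of components would have size between $\eta I$ and $2\eta I$, and together with the other good items it would violate the first property. The same property now shows that this component $T_a$ has at least $(1-2\eta)I$ items.

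Let $U_a$ be the set of users of $V_a$ who rank an item of $T_a$. At most $3C\eta N$ users are omitted. Any item of the nonempty set $T_a\cap T_b$ gives an edge between $U_a$ and $U_b$.

Take a good item and, from each class, one user who ranks it. These users form a clique, so the sum of their vectors has norm at most $C\sqrt\zeta$. Exchanging one of them shows that two classmates who share a good item have vectors within $2C\sqrt\zeta$ of each other. Any two users of $U_a$ are linked by at most $N$ such steps, so $U$ is rigid. ■

## VIII. THE DENSE CASE

In this section and the next we assume that
$$|D_{ab}|\le M:=\Big\lceil\frac{4\log N}{\alpha\rho\min\{1,N\rho\}}\Big\rceil\qquad\text{for all }a\ne b.\tag{7}$$
Section X removes this assumption. We prove two statements, in which $\varepsilon>0$ is a small constant depending only on $C$ and $\alpha$.

**(A)** The probability that no user is ambiguous is $e^{-\Lambda}+o(1)$.

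**(B)** If $\Lambda=O(1)$, then whp every closed set of at most $\varepsilon N$ users consists of ambiguous users.

**Lemma 8:** Under (7), statements (A) and (B) hold in the dense case.

*Proof:* Given that a user of $V_a$ ranks an item of $D_{ab}$, it has no neighbour in $V_b$ with probability at most $e^{-\alpha\log^2N}$. So whp the ambiguous users of $V_a$ are exactly those whose sets miss some $D_{ab}$. These events are independent, and their probabilities $\pi_a$ satisfy $\sum N_a\pi_a=\Lambda+o(1)$. Since $(1-x)^n-e^{-nx}\to0$ uniformly on $[0,1]$, (A) follows.

For (B), note that all $p_{ab}\to0$ by (2). We may assume that $m\to\infty$ or that $m$ is constant. Put $\eta=1/(2C^2)$ and $D^*=\bigcup D_{ab}$. By (7), $|D^*|<C^2N$. We claim that whp the following hold for every class $b$.

(i) If $T\subseteq D^*$ and $|T|\ge\eta/\rho$, then at least $\alpha\eta N/4$ users of $V_b$ rank an item of $T$.

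(ii) If $T\subseteq Y\subseteq D^*$, $1\le|T|<\eta/\rho$ and $|Y|\le C|T|$, then some user of $V_b$ ranks an item of $T$ and, for every $c\ne b$, an item of $D_{bc}\setminus Y$.

For (i) it suffices to take $|T|=\lceil\eta/\rho\rceil$. There are $e^{O(N/\log N)}$ such sets. A user meets $T$ with probability at least $1-e^{-\eta}\ge\eta/2$. By Chernoff's bound, each set fails with probability at most $e^{-\alpha\eta N/16}$.

For (ii) let $t=|T|$. For each $i\in T$ we have $\mathbb P(S\cap T=\{i\})\ge\rho(1-\eta)$. Given this event, $S$ misses $D_{bc}\setminus Y$ with probability at most
$$(1-\delta_{bc}+C\eta/m)^{m-1}.$$
This is at most $1/(2C)$ by Lemma 3. Indeed, if $m$ is constant then $\delta_{bc}\to1$. If $m\to\infty$ then $m\delta_{bc}\to\infty$, because the existence of $T$ forces $\rho<\eta$. So each user of $V_b$ is as required with probability at least $\rho t/4$. The probability that (ii) fails is at most
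$$C\sum_{t\ge1}(C^2N)^{Ct}e^{-\alpha t(\log^2N)/4}=o(1).$$

Assume (i) and (ii), and let $W$ be closed with $|W|<\alpha\eta N/4$. Let $T_b$ be the set of items of $D^*$ that no user of $V_b\setminus W$ ranks, and let $Y=\bigcup_bT_b$.

Suppose that $Y\ne\emptyset$, and choose $b$ with $|T_b|$ largest. Every user of $V_b$ who meets $T_b$ lies in $W$, so (i) gives $|T_b|<\eta/\rho$. The user supplied by (ii) then lies in $W$ and has a neighbour in $V_c\setminus W$ for every $c\ne b$. This is impossible because $W$ is closed.

Hence $Y=\emptyset$. A user $u\in W\cap V_a$ with target $b$ must therefore have $S_u\cap D_{ab}=\emptyset$, and so it is ambiguous. ■

## IX. THE SPARSE CASE

Let $W$ be a set of $k<\alpha N$ users, let $a$ be a class, and let $B$ be a nonempty set of other classes. Call item $i$ *free* if there is no $b\in B$ such that $i\in D_{ab}$ and a user of $V_b\setminus W$ ranks $i$. Let $X_{a,B}(W)$ be the number of free items, and write its mean as $(1-\theta_{a,B}(W))I$. Lemma 4 applies to this variable. We write $b$ for $B=\{b\}$, so that $\theta_{a,b}(\emptyset)=\theta_{ab}$.

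A user $u\in W\cap V_a$ has no neighbour in $\bigcup_{b\in B}V_b\setminus W$ exactly when all its items are free. Given the sets of the users outside $W$, this has probability $h(X_{a,B}(W))$, and the users of $W$ behave independently.

Since $|V_b\setminus W|\ge(1-k/(\alpha N))N_b$, Jensen's inequality over the items gives
$$1-\theta_{a,B}(\emptyset)\le1-\theta_{a,B}(W)\le\big(1-\theta_{a,B}(\emptyset)\big)^{1-k/(\alpha N)}.\tag{8}$$
If $\Lambda=O(1)$, then (2) and Lemma 4 give a constant $K\ge1$ such that
$$(1-\theta_{ab})^m\le K/N\qquad\text{for all }a\ne b.\tag{9}$$

**Lemma 9:** Assume (7), the sparse case and $\Lambda=O(1)$, and fix $k$. Uniformly over sets $W$ of $k$ users, the probability that $W$ is closed and contains a user that is not ambiguous is $o(N^{-k})$.

*Proof:* On this event there are targets for the users of $W$, and some $u\in W$ has a neighbour $v\in W$ in its target class. There are boundedly many choices of the targets, $u$ and $v$, so we fix them. Let $D$ belong to the classes of $u$ and $v$.

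Put $s=\lceil M\rho\log N\rceil$. Then $s\ge\log^2N$ and $s\rho=O(\log^4N/N)$. Moreover,
$$\mathbb P(|S_v\cap D|\ge s)\le(eM\rho/s)^s=o(N^{-k}).$$

For $u'\in W\cap V_a$ put $X_{u'}=X_{a,b(u')}(W)$ and $Z_{u'}=(X_{u'}/I)^m$. By (8), (9) and Lemma 4, $\|Z_{u'}\|_k=O(1/N)$.

Condition on all sets except $S_u$, and suppose $|S_v\cap D|<s$. The probability that $S_u$ meets $S_v\cap D$ and consists of free items is at most $s\rho(X_u/I)^{m-1}\le s\rho Z_u^{1/2}$. By Hölder's inequality, the remaining probability is at most
$$s\rho\,\mathbb E\Big[Z_u^{1/2}\prod_{u'\in W\setminus\{u\}}Z_{u'}\Big]=O(N^{-k-1/2}\log^4N).\qquad■$$

**Lemma 10:** Under (7), statement (B) holds in the sparse case.

*Proof:* Let $\nu_k$ be the maximum of $\|h(X_{a,b}(W))\|_k$ over $a\ne b$ and $|W|=k$. By Hölder's inequality and a union bound over sets and targets, a closed set of size $k$ exists with probability at most $(eCN\nu_k/k)^k$. We show that
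$$eCN\nu_k/k\le1/2\qquad(k_0\le k\le\varepsilon N)\tag{10}$$
for every large constant $k_0$. Closed sets of these sizes then occur with probability at most $2^{1-k_0}$. Lemma 9 handles each $k<k_0$, and (B) follows by letting $k_0\to\infty$.

First let $k\le N/\log^9N$. By (8), (9) and Lemma 4,
$$\nu_k\le2\max\{2K/N,\ k^2\log^8N/N^2\},$$
which gives (10).

Now let $N/\log^9N<k\le\varepsilon N$, with $\varepsilon\le\alpha/4$. Fix $W$, $a$ and $b$. Put $X=X_{a,b}(W)$, $l=|V_b\setminus W|\ge\alpha N/2$ and $\theta=\delta q_l$. By (8) and (9), $(1-\theta)^m\le(K/N)^{1/2}$.

The moment $\mathbb Eh(X)^k$ is the probability bounded in Lemma 2. So if $m\theta\ge\sqrt{\log N}$, then $\|h(X)\|_k\le e^{-\sqrt{\log N}/3}=o(k/N)$.

Suppose instead that $m\theta<\sqrt{\log N}$. Then $\theta>1/2$, since otherwise $(1-\theta)^m\ge e^{-2m\theta}>(K/N)^{1/2}$. Hence $m<2\sqrt{\log N}$, and
$$1-\theta\le\omega^2,\qquad\text{where }\omega=e^{-\sqrt{\log N}/10}=o(k/N).$$
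Thus $1-\delta\le\omega^2$ and $(1-\rho)^l\le\omega^2$. The latter forces $N\rho\ge1$, that is, $I\le mN$.

Apply (4) with $y=2k/l\le1$ and $t=\rho l/2$. By (3),
$$\mathbb Ee^{tX}\le\exp\big(t(1-\delta)I+I(1-\rho)^le^t\big)\le e^{2mN\omega}\le e^{mk}.$$
Therefore $\|h(X)\|_k\le y^m\le(4k/(\alpha N))^2$. This gives (10) once $\varepsilon\le\alpha^2/(32eC)$. ■

**Lemma 11:** Under (7), statement (A) holds in the sparse case.

*Proof:* We may assume that $\Lambda$ has a limit in $[0,\infty]$.

Suppose first that $\Lambda\to\infty$. By (2) we may assume that $Np_{ab}\to\infty$ for some pair. Let $X=X_{a,b}(\emptyset)$, so that $p_{ab}=\mathbb Eh(X)$. Lemma 4 with $k=1$ gives $N(1-\theta_{ab})^m\to\infty$, and with $k=2$ it then gives $\|h(X)\|_2\le(1+o(1))\mathbb Eh(X)$. By Chebyshev's inequality, $Nh(X)\to\infty$ in probability. The probability that all users of $V_a$ have a neighbour in $V_b$ is $\mathbb E(1-h(X))^{N_a}$, which tends to 0.

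Now suppose that the limit is finite. Put $\lambda_{a,B}=N(1-\theta_{a,B}(\emptyset))^m$, which is at most $K$ by (9). Let $W$ have fixed size $k$. By (8) and Lemma 4, the variable $R=Nh(X_{a,B}(W))$ satisfies
$$\mathbb ER\ge\lambda_{a,B}-o(1),\qquad\|R\|_j\le\lambda_{a,B}+o(1)\quad\text{for every fixed }j.$$
So $R-\lambda_{a,B}$ tends to 0 in $L^2$ and is bounded in every $L^j$. It therefore tends to 0 in every $L^j$.

Write $a(u)$ for the class of $u$. By inclusion–exclusion,
$$\mathbb P(W\text{ is closed})=\mathbb E\prod_{u\in W}\sum_B(-1)^{|B|+1}h(X_{a(u),B}(W))=N^{-k}\Big(\prod_{u\in W}\lambda_{a(u)}+o(1)\Big),$$
uniformly in $W$, where $\lambda_a=\sum_B(-1)^{|B|+1}\lambda_{a,B}$.

Every set of ambiguous users is closed. By Lemma 9, the same estimate therefore holds for the probability that all users of $W$ are ambiguous. The $k$th factorial moment of the number of ambiguous users is thus $(\sum_a\lambda_aN_a/N)^k+o(1)$. The case $k=1$ identifies the sum as $\Lambda+o(1)$. By the method of moments the number is asymptotically Poisson, and (A) follows. ■

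## X. THE GENERAL CASE

*Proof of Theorem 1:* Replace each $D_{ab}=D_{ba}$ that has more than $M$ items by a subset of size $M$. Through (1) this defines a subgraph $H'$ of $H$ that satisfies (7).

We have $q_{N_b}\ge(\alpha/2)\min\{1,N\rho\}$. So for each modified pair, the first bound of Lemma 2 gives $p_{ab}\le\exp(-M\rho q_{N_b})\le N^{-2}$ in $H'$. Hence $\Lambda$ changes by $o(1)$, and whp $H$ and $H'$ have the same ambiguous users.

By passing to subsequences we may assume that we are in the dense case throughout or in the sparse case throughout. We may also assume that $\Lambda\to\infty$ or $\Lambda=O(1)$. By Lemmas 8, 10 and 11, statements (A) and (B) hold for $H'$. If $\Lambda\to\infty$, the theorem follows from (A) and Corollary 1.

Let $\Lambda=O(1)$. By Lemma 7, whp $H'$ has a rigid set that omits at most $\varepsilon N$ users. By (B), whp the closed set given by Lemma 5 consists of ambiguous users.

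Every vector colouring of $H$ is also one of $H'$. So in each of them, two users that are not ambiguous have positive inner product exactly when they are classmates. This applies to the vector colouring found by the algorithm and, by Lemma 1, to every partition available to the adversary. This proves (c), and hence (b). Part (a) follows from (b), (A) and Corollary 1. ■

*Proof of Corollary 2:* We claim that
$$p_{ab}=(1+o(1))(1-\theta_{ab})^m+o(1/N).\tag{11}$$
In the sparse case this is Lemma 4.

In the dense case, $p_{ab}\le(1-\delta_{ab})^m+e^{-\alpha\log^2N}$ gives the upper bound. For the lower bound we may assume $(1-\theta_{ab})^m>N^{-4/3}$. This excludes $\delta_{ab}=1$, so $1-\theta_{ab}$ is bounded away from 0. It also gives $m\theta_{ab}\le2\log N$. Since $\rho\le1/\log^2N$, the last factor in (5) is $1-o(1)$, and (11) follows.

The two equivalences now follow from (2) and Theorem 1(a). For $C=2$, the upper bound in (2) is an equality. Under complete separation, $\Lambda=\sum_aN_a(1-\prod_{b\ne a}(1-p_{ab}))$, which equals $\sum_{a\ne b}N_ap_{ab}+o(1)$ whenever $\Lambda$ is bounded. ■

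## XI. CONCLUSIONS

For arbitrary ranking vectors, the only obstruction to identification is, whp, a single user who has no conflict with some other class. This gives the probability of identification throughout the critical window, and one semidefinite program attains it. It also answers the tightness question of [1] when the number of classes is known: the bound is attained under complete separation, but not under constant overlap.

Our lower bounds concern the adversary model. An algorithm that only has to guess a truth fixed in advance may need fewer rankings. The unbounded gap in the many-user and balanced cases does not depend on the adversary, however, because a user who ranks no item of $D_{ab}$ produces the same data in class $a$ as in class $b$. We have not treated noisy rankings, classes of sublinear size, or a growing number of classes.
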